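\documentclass[pra,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathcal R}\def\C{\mathcal C}\def\E{\mathcal E}\def\F{\mathcal F}
\def\N{\mathcal N}\def\M{\mathcal M}\def\X{\mathcal X}\def\Y{\mathcal Y}
\def\ep{\varepsilon}
\def\dli{\underline{\mathrm d}}\def\dls{\overline{\mathrm d}}
\def\st{\mathrm s}\def\para{\mathrm{par}}\def\ad{\mathrm{ad}}\def\gen{\mathrm{gen}}
\def\one{\mathbf 1}
\newcommand{\vecc}[1]{\underline{#1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Sharp approximation factors for geometric mean bounds in composite channel discrimination and the advantage of indefinite causal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frenkel, Mosonyi, Vrana and Weiner bound the error exponents of composite i.i.d.~channel discrimination by replacing each hypothesis with a single completely positive map, such as a geometric mean of its elements. They show that the same maps can be used against parallel, adaptive, and general (causally indefinite) strategies. We determine, in two settings, how far the best such bound $g$ on the Chernoff exponent can be from the true value. For finite sets of classical channels, the adaptive and the general exponents satisfy $g/2\le c^{\ad}\le c^{\gen}\le g$, and we show that each of the last two inequalities can be off by a factor arbitrarily close to $2$. For $g/c^{\gen}$, three binary channels suffice. For $c^{\gen}/c^{\ad}$, we construct classical processes without causal order that nearly attain the bound. Thus the supremum of $c^{\gen}/c^{\ad}$ over finite sets of classical channels is exactly $2$. In the same examples, the ratio of the general and the adaptive direct exponents at a suitable type II rate is unbounded. For $k$ quantum channels against one, the bound exceeds the Chernoff exponent by a factor of at most $k$, and we show that classical-quantum channels with four-dimensional output come arbitrarily close to this factor.
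\end{abstract}

\maketitle

\section{Motivation and overview}

\subsection{Composite channel discrimination}

Let $\R_0$ and $\R_1$ be finite non-empty sets of quantum channels between the same two finite-dimensional systems. An unknown element of $\R_0\cup\R_1$ may be used $n$ times, after which one has to announce which set contains it. A \emph{parallel} strategy feeds one joint state into the $n$ copies and measures the output together with a reference system. An \emph{adaptive} strategy calls the copies one after the other, with arbitrary quantum processing in between. A \emph{general} strategy need not call them in any definite order. It is a pair of positive semi-definite (PSD) operators $T_0,T_1$ for which the functions
\begin{align}\label{eq:P}
P_b(\E):=\Tr T_b\,J(\E)^{\otimes n},\qquad b=0,1,
\end{align}
satisfy $P_0(\F)+P_1(\F)=1$ for every channel $\F$. Here $J(\E):=\sum_{x,x'}|x\rangle\langle x'|\otimes\E(|x\rangle\langle x'|)$ is the Choi operator, and $P_b(\F)$ is the probability of announcing $\R_b$. This is the class of general strategies of \cite[Section VIII]{FMVW}, written in terms of Choi operators. Parallel strategies are adaptive, and adaptive strategies are general.

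The type I and type II errors are
\begin{align*}
\alpha_n:=\max_{\N\in\R_0}P_1(\N),\qquad \beta_n:=\max_{\M\in\R_1}P_0(\M).
\end{align*}
For $\st\in\{\para,\ad,\gen\}$ and $r>0$, the \emph{direct exponent} and the \emph{Chernoff exponent} are
\begin{align*}
\dli^{\st}_r(\R_0\|\R_1)&:=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\log\alpha_n:\ \liminf_{n\to\infty}-\tfrac1n\log\beta_n>r\Big\},\\
c^{\st}(\R_0\|\R_1)&:=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\log(\alpha_n+\beta_n)\Big\},
\end{align*}
where the suprema run over sequences of strategies of class $\st$. Replacing the first $\liminf$ in $\dli_r^{\st}$ by $\limsup$ defines $\dls_r^{\st}$. We omit the arguments when they are $\R_0,\R_1$. Through \eqref{eq:P}, these definitions also make sense for completely positive (CP) maps that are not trace-preserving.

Call a CP map $\E$ \emph{admissible} for a finite set $\R$, and write $\E\in\C(\R)$, if $P_b(\E)\le\max_{\N\in\R}P_b(\N)$ for every $n$, every $n$-copy strategy, and $b=0,1$. Frenkel, Mosonyi, Vrana and Weiner \cite{FMVW} proved that $\C(\R)$ is the same for all three classes of strategies, and described it by geometric means when $\R$ has two elements or commuting Choi operators. Any pair of admissible maps bounds the composite exponents. The strongest bounds obtainable in this way are
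\begin{align}\label{eq:bounds}
\dls_r^{\st}\le g_r^{\st}:=\inf_{\tilde\E\in\C(\R_0),\,\E\in\C(\R_1)}\dls_r^{\st}(\tilde\E\|\E),
\qquad
c^{\st}\le g^{\st}:=\inf_{\tilde\E\in\C(\R_0),\,\E\in\C(\R_1)}c^{\st}(\tilde\E\|\E).
\end{align}
The first is the bound of \cite[Section VIII]{FMVW}, and the second is its symmetric counterpart. We call them the \emph{geometric bounds}.

Two questions arise. How much can \eqref{eq:bounds} be improved? And, given that admissibility does not distinguish adaptive strategies from general ones, how much can their exponents differ?

\subsection{Adaptivity and causal order}

The method behind \eqref{eq:bounds} was introduced for states in \cite{MSW}. For finitely many commuting states, the worst pair already determines the direct exponent (see \cite{MSW} and the references there). For one quantum state against finitely many, the worst pair determines the Chernoff exponent within a factor of $2$ \cite{AM}.

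For two classical channels, adaptivity does not improve the exponents \cite{Hayashi}. It can help with more than two classical hypotheses \cite{NAV}, and with composite ones \cite{BDS}. The closest result to our Section \ref{sec:classical} concerns fixed-budget best arm identification. There, Komiyama, Tsuchiya and Honda \cite{KTH} bound the exponent by that of an oracle which knows the empirical distributions before it allocates the samples. Komiyama, Jang and Honda \cite{KJH} show that an adaptive algorithm attains half of the oracle value. For strictly positive classical channels, the geometric bound turns out to be a dual form of such an oracle bound; see Remark \ref{rem:oracle}.

Indefinite causal order \cite{OCB} can lower the error probability for a fixed number of channel uses \cite{BMQ}. On the other hand, Zhu and Wang \cite{ZW} proved that it changes neither the Stein exponent nor the strong converse exponent of a pair of quantum channels; see also \cite{HW} for converse bounds. Causal order can be indefinite even for classical processes \cite{BW}, and Abbott, Mhalla and Pocreau \cite{AMP} obtained from this a polynomial advantage in deterministic query complexity. Such a separation does not carry over directly to error exponents, where the hypotheses are fixed and $n\to\infty$. Indeed, we will see that for finite sets of classical channels the advantage in the Chernoff exponent is bounded by an absolute constant.

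\subsection{Overview of results}

For the Chernoff exponent, our results can be summarized as follows.

\begin{thm}\label{thm:main}
(i) If $\R_0,\R_1$ are finite sets of classical channels, then $g^{\st}=:g$ does not depend on $\st$, and
\begin{align}\label{eq:chain}
\tfrac12 g\le c^{\ad}\le c^{\gen}\le g .
\end{align}
With the suprema taken over all such pairs of sets for which $0<g<+\infty$,
\begin{align}\label{eq:sups}
\sup\frac{g}{c^{\gen}}=2,\qquad\qquad \sup\frac{c^{\gen}}{c^{\ad}}=2 .
\end{align}
(ii) If $\R_0$ consists of $k\ge2$ quantum channels and $\R_1$ of one, then $g^{\st}\le k\,c^{\st}$ for every $\st$. For no $\st$ can the factor $k$ be decreased, even for classical-quantum channels with four-dimensional output.
\end{thm}

In Section \ref{sec:classical}, we evaluate the geometric bounds for classical channels and prove \eqref{eq:chain}, together with its version for the direct exponents. This part adapts known ideas, and provides the limits that the examples have to match. Our main contribution is the three constructions that follow.

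In Section \ref{sec:three}, we prove the first equality in \eqref{eq:sups}. The example has two channels against one, so the relevant means are the Kubo-Ando means of \cite{FMVW}. The improved converse comes from applying a signed linear functional to the normalization condition of a strategy.

In Section \ref{sec:ico}, we prove the second equality in \eqref{eq:sups}. We construct strictly positive classical channels for which a classical process without causal order nearly attains $g$, while adaptive strategies attain little more than $g/2$. In these examples $\dli_r^{\gen}/\dls_r^{\ad}$ is unbounded for suitable $r$.

Part (ii) is proved in Section \ref{sec:nc}. It shows that the factor $2$ is special to the commutative case, and that in general the bounds \eqref{eq:bounds} can be improved by an arbitrarily large factor.

\section{Preliminaries}

Logarithms are natural, $[k]:=\{1,\dots,k\}$, and $0^0:=1$. We use the following results of Frenkel, Mosonyi, Vrana and Weiner.

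\begin{thm}[{\cite[Theorems VIII.1, IV.7 and III.6]{FMVW}}]\label{thm:FMVW}
Let $\R=\{\N_i\}_i$ be a finite set of channels. A CP map $\E$ is in $\C(\R)$ if and only if there is a probability distribution $\mu$ such that
\begin{align}\label{eq:weak}
\Tr XJ(\E)^{\otimes n}\le\prod_i\big(\Tr XJ(\N_i)^{\otimes n}\big)^{\mu_i}\qquad\text{for all $n$ and all PSD $X$.}
\end{align}
If the $J(\N_i)$ commute, then $\E\in\C(\R)$ if and only if $J(\E)\le\prod_iJ(\N_i)^{\mu_i}$ for some probability distribution $\mu$, where factors with $\mu_i=0$ are omitted.
\end{thm}

\begin{lemma}\label{lemma:process}
Every general strategy can be modified, without changing $P_0$ and $P_1$, so that
\begin{align}\label{eq:process}
\Tr(T_0+T_1)\big(J(\F_1)\otimes\dots\otimes J(\F_n)\big)=1\qquad\text{for all channels }\F_1,\dots,\F_n .
\end{align}
\end{lemma}
\begin{proof}
Average $T_0$ and $T_1$ over the permutations of the $n$ copies. For $t_1,\dots,t_n\ge0$, homogeneity gives $(P_0+P_1)(\sum_lt_l\F_l)=(\sum_lt_l)^n$. Now compare the coefficients of $t_1\cdots t_n$.
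\end{proof}

Condition \eqref{eq:process} says that $T_0+T_1$ is a process matrix \cite{OCB}. Hence general strategies give the same error probabilities as the general testers of \cite{BMQ}.

Let $\X,\Y$ be finite sets. We identify a non-negative matrix $Z=(Z(y|x))_{x\in\X,y\in\Y}$ with the CP map $\sum_{x,y}Z(y|x)\E_{x,y}$, where $\E_{x,y}(\varrho):=\langle x|\varrho|x\rangle\,|y\rangle\langle y|$. Its Choi operator is diagonal with entries $Z(y|x)$. We write $Z_x:=Z(\cdot|x)$ for its rows. The \emph{classical channels} are the stochastic matrices. Products and powers of such matrices are taken entrywise.

\begin{lemma}\label{lemma:poly}
On non-negative matrices, the pairs $(P_0,P_1)$ arising from $n$-copy general strategies are exactly the pairs of homogeneous polynomials of degree $n$, with non-negative coefficients, whose sum is $1$ on stochastic matrices. Every such pair arises from diagonal $T_0,T_1$, and satisfies
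\begin{align}\label{eq:rowsum}
P_b(Z)\le\Big(\max_x\sum_yZ(y|x)\Big)^n .
\end{align}
\end{lemma}
\begin{proof}
The coefficients of $P_b$ are sums of diagonal entries of $T_b$, which proves one direction. Conversely, given the polynomials, choose diagonal PSD operators $T_b$ that produce them. For a quantum channel $\F$, the diagonal of $J(\F)$ is a stochastic matrix, so $P_0(\F)+P_1(\F)=1$. Finally, if all row sums of $Z$ are at most $\kappa$, then $Z\le\kappa W$ entrywise for some stochastic $W$, which gives \eqref{eq:rowsum}.
\end{proof}

Our bounds for adaptive strategies use an adversary. A \emph{responder} is a rule that assigns to every $\vecc x\in\X^n$ a sequence $\vecc y(\vecc x)\in\Y^n$, in such a way that $y_l$ depends only on $x_1,\dots,x_l$. The \emph{likelihood} of the transcript $(\vecc x,\vecc y)$ under $W$ is $\prod_lW(y_l|x_l)$.

\begin{lemma}\label{lemma:responder}
Let $\R_0,\R_1$ be finite sets of classical channels and $L_0,L_1>0$. Suppose that there is a responder such that, for every $\vecc x$ and $b=0,1$, the transcript $(\vecc x,\vecc y(\vecc x))$ has likelihood at least $L_b$ under some element of $\R_b$. Then every $n$-copy adaptive strategy satisfies
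\begin{align*}
|\R_0|\,\alpha_n/L_0+|\R_1|\,\beta_n/L_1\ge1 .
\end{align*}
\end{lemma}
\begin{proof}
Let $q_b(\vecc x,\vecc y)\ge0$ be the weight of the decision $b$ when $\E_{x_l,y_l}$ is inserted as the $l$-th call, $l\in[n]$. By linearity, $P_b(W)=\sum_{\vecc x,\vecc y}q_b(\vecc x,\vecc y)\prod_lW(y_l|x_l)$. For fixed $x_1,\dots,x_{l-1}$, the map $\sum_{x_l}\E_{x_l,y_l(x_1,\dots,x_l)}$ is trace-preserving. Summing successively over $b,x_n,\dots,x_1$ therefore shows that the numbers $p_b:=\sum_{\vecc x}q_b(\vecc x,\vecc y(\vecc x))$ satisfy $p_0+p_1=1$. By assumption, $|\R_0|\alpha_n\ge\sum_{N\in\R_0}P_1(N)\ge L_0p_1$, and likewise $|\R_1|\beta_n\ge L_1p_0$.
\end{proof}

All our examples are built from one family of channels with $\Y=\{0,1\}$. Fix $\lambda\ge\log2$ and $\eta\in[0,1)$. To a \emph{pattern} $\theta\in\{0,1,*\}^{\X}$ we associate the channel
\begin{align}\label{eq:pattern}
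W_\theta(1|x):=\begin{cases}e^{-\lambda/\eta},&\theta_x=0,\\ 1-e^{-\lambda},&\theta_x=1,\\ 1/2,&\theta_x=*,\end{cases}
\end{align}
with $e^{-\lambda/0}:=0$. Note that $W_\theta(y|x)\ge1/2$ whenever $\theta_x\in\{y,*\}$.

\section{Classical case}\label{sec:classical}

For non-negative functions $A,B$ on $\Y$, each of sum at most $1$, let
\begin{align*}
\psi(t|A\|B):=\log\sum_yA(y)^tB(y)^{1-t},\qquad t\in(0,1).
\end{align*}
This function is either identically $-\infty$, or convex and non-positive. The Hoeffding and the Chernoff divergences are
\begin{align*}
H_r(A\|B):=\sup_{0<t<1}\frac{-(1-t)r-\psi(t|A\|B)}{t},\qquad C(A\|B):=\sup_{0<t<1}\{-\psi(t|A\|B)\}.
\end{align*}
We first extend Hayashi's theorem \cite{Hayashi} to substochastic matrices and general strategies, by the usual change of measure.

\begin{lemma}\label{lemma:simple}
For substochastic matrices $A,B$, every $r>0$ and every $\st$,
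\begin{align*}
\dli_r^{\st}(A\|B)=\dls_r^{\st}(A\|B)=\max_xH_r(A_x\|B_x),\qquad c^{\st}(A\|B)=\max_xC(A_x\|B_x).
\end{align*}
\end{lemma}
\begin{proof}
Write $\psi_x(t):=\psi(t|A_x\|B_x)$, and let $a,r\ge0$. Suppose first that $\psi_x(t)<-ta-(1-t)r$ for some $x$ and $t$. With the constant input $x$ and a likelihood ratio test,
\begin{align*}
e^{na}P_1(A)+e^{nr}P_0(B)=\sum_{\vecc y}\min\{e^{na}A_x^{\otimes n}(\vecc y),e^{nr}B_x^{\otimes n}(\vecc y)\}\le e^{n(ta+(1-t)r+\psi_x(t))},
\end{align*}
which decays exponentially. This proves the lower bounds on the exponents (take $a=r$ for the Chernoff exponent).

Suppose now that $\psi_x(t)\ge-ta-(1-t)r$ for all $x$ and $t$. Then the supports of $A_x$ and $B_x$ intersect, and
\begin{align*}
-\psi_x(t)=\min_Q\{tD(Q\|A_x)+(1-t)D(Q\|B_x)\},
\end{align*}
where $D$ is the relative entropy and $Q$ runs over the probability distributions on the intersection. The expression in braces is convex and continuous in $Q$ and affine in $t$. The minimax theorem thus yields a stochastic matrix $Q$ with $D(Q_x\|A_x)\le a$ and $D(Q_x\|B_x)\le r$ for all $x$.

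Fix $\ep>0$, and let $Z:=Q^{1+\delta}A^{-\delta}$, with $Z:=0$ where $Q=0$. For small enough $\delta>0$, all row sums of $Z$ are at most $e^{\delta(a+\ep)}$. By H\"older's inequality and \eqref{eq:rowsum},
\begin{align*}
P_1(Q)^{1+\delta}\le P_1(A)^\delta P_1(Z)\le\big(e^{n(a+\ep)}P_1(A)\big)^\delta .
\end{align*}
In the same way, $P_0(Q)^{1+\delta}\le(e^{n(r+\ep)}P_0(B))^\delta$. Since $P_0(Q)+P_1(Q)=1$, the quantity $e^{n(a+\ep)}P_1(A)+e^{n(r+\ep)}P_0(B)$ is bounded away from $0$, uniformly over $n$ and over general strategies. The upper bounds follow by taking $a=\max_xH_r(A_x\|B_x)$, respectively $a=r=\max_xC(A_x\|B_x)$, when these are finite, and letting $\ep\searrow0$.
\end{proof}

For the rest of the section, let $\R_0=\{N_i\}_i$ and $\R_1=\{M_j\}_j$ be finite sets of classical channels. For probability distributions $\mu,\nu$, the geometric means $N_\mu:=\prod_iN_i^{\mu_i}$ and $M_\nu:=\prod_jM_j^{\nu_j}$ are substochastic. The next proof uses the exponential weights potential of online learning \cite{CBL}.

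\begin{prop}\label{prop:adaptive}
Let $a,r\ge0$ and $t\in(0,1)$ be such that
\begin{align}\label{eq:adcond}
\sup_{\mu,\nu}\min_x\psi(t|N_{\mu,x}\|M_{\nu,x})<-ta-(1-t)r .
\end{align}
Then there are adaptive strategies for which $e^{na}\alpha_n+e^{nr}\beta_n$ decays exponentially.
\end{prop}
\begin{proof}
Choose $\kappa>0$ with $\log\kappa$ strictly between the two sides of \eqref{eq:adcond}. For $\delta>0$, the function
\begin{align*}
f_\delta(\mu,\nu):=\min_x\sum_y\Big(\sum_i\mu_iN_i(y|x)^\delta\Big)^{t/\delta}\Big(\sum_j\nu_jM_j(y|x)^\delta\Big)^{(1-t)/\delta}
\end{align*}
is continuous. As $\delta\searrow0$, power means decrease to geometric means, so the open sets $\{f_\delta<\kappa\}$ increase and cover all pairs $(\mu,\nu)$. By compactness, we can fix $\delta$ with $f_\delta<\kappa$ everywhere.

For a partial transcript $h$, let $L_i(h)$ and $L_j'(h)$ be its likelihoods under $N_i$ and $M_j$, and put
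\begin{align*}
\Phi(h):=\Big(\sum_iL_i(h)^\delta\Big)^{t/\delta}\Big(\sum_jL'_j(h)^\delta\Big)^{(1-t)/\delta}.
\end{align*}
If $\Phi(h)>0$, take $\mu_i\propto L_i(h)^\delta$ and $\nu_j\propto L_j'(h)^\delta$, and let the next input $x$ attain the minimum in $f_\delta(\mu,\nu)$. If $\Phi(h)=0$, take any input. In both cases $\sum_y\Phi(h,x,y)\le\kappa\Phi(h)$. After $n$ steps, announce $\R_0$ if and only if $e^{na}\max_iL_i(h)\ge e^{nr}\max_jL'_j(h)$. Summing over the complete transcripts of this strategy, we get
\begin{align*}
e^{na}\alpha_n+e^{nr}\beta_n&\le\sum_h\min\Big\{e^{na}\max_iL_i(h),\,e^{nr}\max_jL_j'(h)\Big\}\\
&\le e^{n(ta+(1-t)r)}\sum_h\Phi(h)\le\big(\kappa e^{ta+(1-t)r}\big)^n\,\Phi(\emptyset).\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:classical}
For finite sets of classical channels, every $r>0$ and every $\st$,
\begin{align}\label{eq:gformula}
g_r^{\st}=g_r:=\inf_{\mu,\nu}\max_xH_r(N_{\mu,x}\|M_{\nu,x}),\qquad g^{\st}=g:=\inf_{\mu,\nu}\max_xC(N_{\mu,x}\|M_{\nu,x}).
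\end{align}
Moreover,
\begin{align}\label{eq:triangle}
c^{\ad}\ge\tfrac12g,\qquad\qquad\dli^{\ad}_{\tau r}\ge(1-\tau)g_r,\quad\tau\in(0,1).
\end{align}
\end{thm}
\begin{proof}
By Theorem \ref{thm:FMVW}, $N_\mu$ and $M_\nu$ are admissible, and the Choi operator of every admissible map is dominated by that of such a mean. Increasing the Choi operators can only increase the errors. Hence \eqref{eq:gformula} follows from Lemma \ref{lemma:simple}.

Let $0<a<g_r$, or let $0<a=r<g$. In either case, for all $\mu,\nu$ there are $x$ and $u\in(0,1)$ such that $\psi:=\psi(\cdot|N_{\mu,x}\|M_{\nu,x})$ satisfies $\psi(u)\le-ua-(1-u)r$. Put $t:=r/(a+r)$. By convexity and non-positivity,
\begin{align*}
\psi(t)\le\frac tu\psi(u)\le-ta\quad\text{if }t\le u,\qquad\quad
\psi(t)\le\frac{1-t}{1-u}\psi(u)\le-(1-t)r\quad\text{if }t\ge u .
\end{align*}
Both bounds equal $-ar/(a+r)$. Therefore \eqref{eq:adcond} holds, with this $t$, for every pair $a',r'\ge0$ such that $a'/a+r'/r<1$. Proposition \ref{prop:adaptive} now gives \eqref{eq:triangle}.
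\end{proof}

\begin{rem}\label{rem:oracle}
Assume that the channels are strictly positive. We have $\sum_i\mu_iD(Q_x\|N_{i,x})=D(Q_x\|N_{\mu,x})$ and $C(A\|B)=\min_Q\max\{D(Q\|A),D(Q\|B)\}$. Thus the minimax theorem turns \eqref{eq:gformula} into
\begin{align*}
g=\min_Q\max_w\max\Big\{\min_i\sum_xw_xD(Q_x\|N_{i,x}),\ \min_j\sum_xw_xD(Q_x\|M_{j,x})\Big\},
\end{align*}
where $Q$ runs over the channels and $w$ over the input distributions. This is the oracle value of \cite{KTH} for our problem. Accordingly, $c^{\ad}\ge g/2$ is the counterpart of the factor $2$ theorem of \cite{KJH}, and we claim no novelty for this constant as an achievability bound.
\end{rem}

\section{Optimality of the factor two}\label{sec:three}

By \eqref{eq:triangle}, if the geometric bound allows a rectangle of exponent pairs, then the triangle below its diagonal is achievable adaptively. We now show that essentially nothing beyond this triangle need be achievable, even by general strategies.

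\begin{thm}\label{thm:three}
Let $\X=\{1,2\}$, $\eta=0$ and $\lambda>\log4$, and let $\R_0=\{N_1,N_2\}$, $\R_1=\{M\}$, where
\begin{align*}
N_1:=W_{(0,0)},\qquad N_2:=W_{(*,1)},\qquad M:=W_{(1,0)} .
\end{align*}
Then, for every $r\in[\log4,\lambda)$,
\begin{align*}
g\ge\lambda,\qquad c^{\gen}\le\frac\lambda2+\log4,\qquad\qquad g_r\ge\lambda,\qquad\dls_r^{\gen}\le\lambda-r+\log16 .
\end{align*}
\end{thm}
\begin{proof}
If $\mu_1>0$, then $N_\mu(1|1)=0$, so the input $1$ gives $\psi(t)\le-(1-t)\lambda$. If $\mu_1=0$, then $N_\mu=N_2$, and the input $2$ gives $\psi(t)=-t\lambda$. In both cases $C$ and $H_r$ are at least $\lambda$, so $g,g_r\ge\lambda$ by \eqref{eq:gformula}.

Consider an $n$-copy general strategy. Let $q^b_{j,l}\ge0$ be the coefficient of $Z(1|1)^jZ(0|1)^lZ(0|2)^{n-j-l}$ in $P_b$. Evaluating at $N_1$, $N_2$ and $M$, respectively, gives
\begin{align}\label{eq:three1}
\alpha_n\ge\sum_lq^1_{0,l},\qquad
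\alpha_n\ge2^{-n}\sum_{j,l}q^1_{j,l}\,e^{-\lambda(n-j-l)},\qquad
\beta_n\ge2^{-n}\sum_{j,l}q^0_{j,l}\,e^{-\lambda l}.
\end{align}
Normalization on the channels with $Z(0|1)=p$ and $Z(0|2)=1$ gives the polynomial identity
\begin{align}\label{eq:three2}
1=\sum_{j,l}(q^0_{j,l}+q^1_{j,l})(1-p)^jp^l .
\end{align}
For a real number $m\in[0,n]$, let $\Lambda$ be the linear functional that sums the coefficients of $p^i$ over $i\le m$. We have $\Lambda(1)=1$ and $|\Lambda((1-p)^jp^l)|\le2^n$. Moreover, $\Lambda((1-p)^jp^l)$ vanishes if $l>m$. It also vanishes if $j\ge1$ and $j+l\le m$, since it is then the value of the polynomial at $p=1$. We apply $\Lambda$ to \eqref{eq:three2}, using the first vanishing property for $q^0$ and the second for $q^1$. Together with \eqref{eq:three1}, this yields
\begin{align*}
1\le2^n\Big(\sum_{j,\;l\le m}q^0_{j,l}+\sum_lq^1_{0,l}+\sum_{j+l>m}q^1_{j,l}\Big)
\le4^n\big(e^{\lambda m}\beta_n+2e^{\lambda(n-m)}\alpha_n\big).
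\end{align*}
The choice $m=n/2$ gives the bound on $c^{\gen}$. With $m=n(r-\log4)/\lambda$, the first term on the right is $e^{nr}\beta_n$. It tends to $0$ when the type II exponent exceeds $r$, and the bound on $\dls_r^{\gen}$ follows.
\end{proof}

Letting $\lambda\to\infty$ and using \eqref{eq:chain} proves the first equality in \eqref{eq:sups}.

\section{Approaching the bound with indefinite causal order}\label{sec:ico}

The aim of this section is to prove the following.

\begin{thm}\label{thm:ico}
For every integer $k\ge9$, there are finite sets $\R_0,\R_1$ of classical channels, with binary output and strictly positive transition probabilities, such that
\begin{align*}
c^{\gen}\ge k-5,\qquad\qquad c^{\ad}\le\frac k2+3\sqrt k .
\end{align*}
Moreover, $\dli_r^{\gen}\ge k-5$ for $0<r<k-5$, while $\dls_r^{\ad}\le k-r+6\sqrt k$ for $3\sqrt k\le r\le k$. The lower bounds are achieved by strategies with diagonal $T_0,T_1$.
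\end{thm}

Together with \eqref{eq:chain}, this proves the second equality in \eqref{eq:sups}, and shows that $c^{\gen}/g\to1$ along these examples. At $r=k-6$, the ratio $\dli_r^{\gen}/\dls_r^{\ad}$ is at least $(k-5)/(6+6\sqrt k)$ for large $k$, and hence is unbounded.

We need some terminology for functions on the cube $\{0,1\}^{\X}$. A \emph{conjunction} of width $U$ is a product of $U$ factors of the form $z_x$ or $1-z_x$, with distinct indices $x$. A \emph{conical junta} of degree at most $U$ is a non-negative linear combination of conjunctions of width at most $U$ \cite{GLMWZ}. For a polynomial $h$, let $\|h\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and does not increase when variables are set to $0$ or $1$. We will use three elementary facts.
\begin{enumerate}
\item[(J1)] A product of conical juntas of degrees at most $U$ and $U'$ is a conical junta of degree at most $U+U'$.
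\item[(J2)] A non-negative function of at most $U$ variables is a conical junta of degree at most $U$.
\item[(J3)] If $\deg h\le U$ and $\|h\|\le c$, then $c+h$ is a conical junta of degree at most $U$.
\end{enumerate}
For (J3), write $c+h$ as $c-\|h\|$ plus a non-negative combination of functions $1\pm(\text{monomial})$, and apply (J2).

We say that $z\in\{0,1\}^{\X}$ \emph{matches} a pattern $\theta$ if $z_x=\theta_x$ whenever $\theta_x\ne*$.

\begin{lemma}\label{lemma:lift}
Let $\Theta_0,\Theta_1$ be non-empty sets of patterns and $\R_b:=\{W_\theta:\theta\in\Theta_b\}$. Suppose that $f_0,f_1$ are conical juntas of degree at most $U$ with $f_0+f_1=1$, and that for $b=0,1$, the function $f_{1-b}$ vanishes at every point that matches a pattern in $\Theta_b$. Then
\begin{align*}
c^{\gen}\ge\frac{(1-\eta)\lambda-\log2}{U},
\end{align*}
and this is achieved by strategies with diagonal $T_0,T_1$.
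\end{lemma}
\begin{proof}
Fix expansions of $f_0,f_1$ into conjunctions with positive coefficients, and let $K$ be the sum of all these coefficients. The expansions are multilinear, so $f_0+f_1=1$ holds for all real values of the variables.

Let $\ell:=\lfloor n/U\rfloor$. Let $R_{x,1}(Z)$ be the sum of $\prod_{i=1}^\ell Z(y_i|x)$ over the sequences $\vecc y\in\{0,1\}^\ell$ with more than $\eta\ell$ ones, and let $R_{x,0}(Z)$ be the sum over the remaining sequences. In the expansion of $f_b$, replace each factor $z_x$ by $R_{x,1}$ and each factor $1-z_x$ by $R_{x,0}$. Then raise the degree of each term to $n$ by multiplying it with a power of $Z(0|x_0)+Z(1|x_0)$, for a fixed input $x_0$. Call the result $P_b$. On stochastic matrices $R_{x,0}=1-R_{x,1}$, whence $P_0+P_1=1$. By Lemma \ref{lemma:poly}, $(P_0,P_1)$ comes from a diagonal general strategy.

Let $\theta\in\Theta_b$. Every conjunction in $f_{1-b}$ vanishes at all points that match $\theta$, so it has a factor contradicting some $\theta_x\in\{0,1\}$. The corresponding factor in $P_{1-b}(W_\theta)$ is $R_{x,1-\theta_x}(W_\theta)$, which is at most $2^\ell e^{-(1-\eta)\lambda\ell}$ by \eqref{eq:pattern}. All other factors are at most $1$. Hence $\alpha_n,\beta_n\le K2^\ell e^{-(1-\eta)\lambda\ell}$.
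\end{proof}

\begin{rem}\label{rem:small}
Five channels already give a strict advantage. Let $\X=[4]$, $\eta=0$, $\Theta_0=\{(0,0,0,0),(*,*,*,1)\}$ and $\Theta_1=\{e_1,e_2,e_3\}$, where $e_i$ is the $i$-th unit vector. Put $\bar z_i:=1-z_i$ and $u:=z_1\bar z_2+z_2\bar z_3+z_3\bar z_1$. Lemma \ref{lemma:lift} applies to
\begin{align*}
f_1:=u\bar z_4,\qquad f_0:=uz_4+z_1z_2z_3+\bar z_1\bar z_2\bar z_3,
\end{align*}
and gives $c^{\gen}\ge(\lambda-\log2)/3$. The cyclic pattern in $u$ is that of the Lugano process \cite{BW}, which was used in \cite{AMP} to reduce four queries to three.

Let a responder answer $0$ until each of the inputs $1,2,3$ has been submitted more than $n/4$ times, counting the current step. If this happens at a step with input $i$, then from that step on it answers $1$ to $i$ and $0$ to the other inputs. In this case the input $4$ is used fewer than $n/4$ times, and the patterns $(*,*,*,1)$ and $e_i$ both give likelihood at least $2^{-n}e^{-\lambda n/4}$. If it never happens, the same is true of $(0,0,0,0)$ and some $e_i$. By Lemma \ref{lemma:responder}, $c^{\ad}\le\lambda/4+\log2$, which is smaller than $c^{\gen}$ for $\lambda>16\log2$.
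\end{rem}

To reach the ratio $2$, we arrange the inputs in a $k\times m$ array, $\X=[k]\times[m]$, with $m$ divisible by $k^2$. We split the columns into groups $G_1,\dots,G_k$ of size $m/k$, and write $j(v)$ for the index of the group containing $v$. For $z\in\{0,1\}^{\X}$, let $z_j\in\{0,1\}^m$ be its $j$-th row. A column is \emph{full} if all its entries are $1$. Let $z^v$ be the array whose $v$-th column is full and whose other entries are $0$.

The task will be to locate the full column $v$ and then check row $j(v)$. Reading any one row reveals $v$. An adaptive strategy will typically read the wrong row first, and so pays for two rows. The next lemma lets a general strategy pay for little more than the right one. Full columns were used to separate decision trees from unambiguous certificates in \cite{GPW}, and the use of Chebyshev polynomials of degree $O(\sqrt m)$ goes back to \cite{NS}.

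\begin{lemma}\label{lemma:rows}
Let $k\ge2$. For every large enough multiple $m$ of $k^2$, there are functions $F_1,\dots,F_k$ on $\{0,1\}^{\X}$ such that
\begin{enumerate}
\item[(i)] $F_1+\dots+F_k=1$;
\item[(ii)] $F_{j(v)}(z^v)=1$ for every $v\in[m]$;
\item[(iii)] for every $j\in[k]$ and $u\in\{0,1\}^m$, the restriction of $F_j$ to $\{z:z_j=u\}$ is a conical junta of degree at most $2m/k$ in the remaining variables.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct polynomials of low degree that identify the group of a single full column. Let $d:=\lceil\sqrt{2m}\,\rceil$, let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and let
\begin{align*}
\phi(\tau):=\frac{1-\mathsf T_d(1-2\tau)}{2d^2\tau}.
\end{align*}
This is a polynomial of degree $d-1$ with $\phi(0)=1$, since $\mathsf T_d(1)=1$ and $\mathsf T_d'(1)=d^2$. For $0<\tau\le1$ we have $0\le\phi(\tau)\le1/(d^2\tau)$. As $2(l-1)\ge l$ for $l\ge2$, it follows that
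\begin{align}\label{eq:phi}
0\le l\,\phi\Big(\frac{l-1}m\Big)\le1,\qquad l=0,1,\dots,m .
\end{align}
The Chebyshev recurrence gives $\|\mathsf T_d(1-2\tau)\|\le7^d$ as a polynomial in $\tau$, and hence $\|\phi\|\le7^d$.

Let $\xi_j(z):=\sum_{v\in G_j}\prod_{i=1}^kz_{i,v}$ be the number of full columns in $G_j$, let $\xi:=\sum_j\xi_j$, and define
\begin{align*}
h_j:=\Big(\xi_j-\frac\xi k\Big)\,\phi\Big(\frac{\xi-1}m\Big).
\end{align*}
Then $\sum_jh_j=0$ and $h_{j(v)}(z^v)=1-1/k$. By \eqref{eq:phi}, and since $\|\xi_j-\xi/k\|\le m$ and $\|(\xi-1)/m\|\le2$, we also have
\begin{align}\label{eq:h}
h_j\ge-\frac1k\ \text{ on the cube},\qquad\deg h_j\le kd,\qquad\|h_j\|\le m\,14^d .
\end{align}

The functions $1/k+h_j$ satisfy (i) and (ii), but the large coefficients of $h_j$ prevent the use of (J3). We therefore damp $h_j$ on arrays with a dense row. Let $\ell:=m/k^2$. For $u\in\{0,1\}^m$, let $|u|$ be its number of ones, and let $\chi(u)$ be the probability that $u$ has at most one $1$ on a uniformly random $\ell$-element subset of $[m]$. Then $\chi(u)=1$ if $|u|\le1$. If $|u|>\ell$, the event requires the random subset to avoid one of at most $m$ sets of size $|u|-1\ge\ell$. Thus
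\begin{align}\label{eq:chi}
\chi(u)\le m(1-\ell/m)^\ell\le m\,e^{-m/k^4}\qquad\text{if }|u|>\ell .
\end{align}
Define
\begin{align*}
F_j(z):=\frac1k+h_j(z)\prod_{i=1}^k\chi(z_i).
\end{align*}
Property (i) is clear, and (ii) holds because every row of $z^v$ has a single $1$.

For (iii), fix $z_j=u$ and put $\chi':=\prod_{i\ne j}\chi(z_i)$. Both $\chi'$ and $1-\chi'$ are averages of $\{0,1\}$-valued functions of $(k-1)\ell\le m/k$ variables. By (J2), they are conical juntas of degree at most $m/k$. We have
\begin{align*}
F_j=\frac1k(1-\chi')+\chi'\cdot\Big(\frac1k+\chi(u)h_j\Big),
\end{align*}
so by (J1) it suffices to show that the last bracket is a conical junta of degree at most $m/k$.

If $|u|\le\ell$, only the columns in which $u$ has a $1$ can be full. The bracket then depends on at most $(k-1)\ell\le m/k$ variables and is non-negative by \eqref{eq:h}, so (J2) applies. If $|u|>\ell$, then \eqref{eq:h} and \eqref{eq:chi} give $\|\chi(u)h_j\|\le m^2\,14^de^{-m/k^4}$. Since $d=O(\sqrt m)$, for large $m$ this is at most $1/k$, and also $kd\le m/k$. Hence (J3) applies.
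\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ico}]
Take $m$ as in Lemma \ref{lemma:rows}, and put $\lambda:=km$ and $\eta:=1/k$. For columns $v\ne w$, let $\theta^{v,w}$ be the pattern with $*$ throughout column $v$, with $1$ at $(j(v),w)$, and with $0$ elsewhere. Define
\begin{align*}
\Theta_0:=\{\theta^{v,w}:v\ne w\},\qquad\Theta_1:=\{z^v:v\in[m]\},\qquad\R_b:=\{W_\theta:\theta\in\Theta_b\}.
\end{align*}
These channels are strictly positive because $\eta>0$.

\emph{General strategies.} Let
\begin{align*}
f_1(z):=\sum_{j=1}^k\sum_{v\in G_j}\one_{\{z_j=e_v\}}\,F_j(z)\prod_{i=1}^kz_{i,v},\qquad f_0:=1-f_1 .
\end{align*}
By Lemma \ref{lemma:rows}, $1=\sum_j\sum_u\one_{\{z_j=u\}}F_j$, and each summand is a conical junta of degree at most $m+2m/k$. We obtain $f_0$ from this sum by multiplying the summands with $u=e_v$, $v\in G_j$, by $1-\prod_iz_{i,v}$. Hence both $f_0$ and $f_1$ are conical juntas of degree at most $m+2m/k+k\le m(1+3/k)$.

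We have $f_1(z^v)=F_{j(v)}(z^v)=1$, so $f_0(z^v)=0$. If $z$ matches $\theta^{v,w}$, then only column $v$ can be full, and $z_{j(v)}\ne e_v$, so $f_1(z)=0$. Lemma \ref{lemma:lift} therefore gives
\begin{align*}
c^{\gen}\ge\frac{(k-1)m-\log2}{m(1+3/k)}\ge\frac{k(k-2)}{k+3}\ge k-5 .
\end{align*}
The same strategies show that $\dli_r^{\gen}\ge k-5$ for $r<k-5$.

\emph{Adaptive strategies.} Fix $\tau\in[0,1]$ and let $n_1:=\lfloor\tau n\rfloor$. The responder answers $0$ in the first $n_1$ steps. Let $a_v$ be the number of these steps whose input lies in column $v$, and $b_j$ the number whose input lies in row $j$. The average of $ma_v+\sqrt k\,b_{j(v)}$ over $v\in[m]$ equals $n_1(1+1/\sqrt k)$. The responder selects the first column $v$ that does not exceed this average, so that
\begin{align}\label{eq:counts}
\lambda a_v\le n(k\tau+\sqrt k),\qquad b_{j(v)}\le2n/\sqrt k .
\end{align}
In the remaining steps it answers $1$ to the inputs in column $v$, and $0$ to all others.

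Under $W_{z^v}$, the $a_v$ early answers in column $v$ have probability $e^{-\lambda}$ each, and every other answer has probability at least $1/2$. The likelihood is thus at least
\begin{align*}
2^{-n}e^{-\lambda a_v}\ge e^{-n(k\tau+3\sqrt k)}=:L_1 .
\end{align*}
Row $j(v)$ is used at most $b_{j(v)}+n-n_1$ times in total. Hence, for some $w\ne v$, the input $(j(v),w)$ is used $n'\le(b_{j(v)}+n-n_1)/(m-1)$ times. Under $W_{\theta^{v,w}}$, these $n'$ answers have probability $e^{-\lambda}$ each, and every other answer has probability at least $1/2$. Since $\lambda/(m-1)\le k+1$, \eqref{eq:counts} gives
\begin{align*}
\lambda n'\le(k+1)\big(2n/\sqrt k+(1-\tau)n+1\big)\le n\big(k(1-\tau)+2\sqrt k+2\big)+k+1 .
\end{align*}
As $k\ge9$, the likelihood under $W_{\theta^{v,w}}$ is at least $L_0:=e^{-n(k(1-\tau)+3\sqrt k)-k-1}$. By Lemma \ref{lemma:responder}, every adaptive strategy satisfies
\begin{align*}
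m^2e^{k+1}\,e^{n(k(1-\tau)+3\sqrt k)}\alpha_n+m\,e^{n(k\tau+3\sqrt k)}\beta_n\ge1 .
\end{align*}
The choice $\tau=1/2$ gives the bound on $c^{\ad}$, and $\tau=(r-3\sqrt k)/k$ gives the bound on $\dls_r^{\ad}$.
\end{proof}

\section{Non-commutative case}\label{sec:nc}

\begin{prop}\label{prop:k}
If $\R_0=\{\N_1,\dots,\N_k\}$ and $\R_1=\{\M\}$ are sets of quantum channels, then $g^{\st}\le k\,c^{\st}$ for every $\st$.
\end{prop}
\begin{proof}
Split the copies into $k$ blocks of size $\lfloor n/k\rfloor$, and test $\N_j$ against $\M$ on the $j$-th block. Announce $\R_1$ only if all $k$ tests favour $\M$. This stays within the class $\st$, and shows that $c^{\st}\ge\frac1k\min_jc^{\st}(\N_j\|\M)$. The minimum is at least $g^{\st}$, because $\R_b\subseteq\C(\R_b)$.
\end{proof}

This argument makes no use of geometric means, and yet its constant is optimal. To see this, we attach a qubit to the output of a classical channel. The qubit carries almost no information in terms of relative entropy, but it forces every non-trivial mean to have small trace.

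\begin{thm}\label{thm:nc}
For every $k\ge2$ and $\ep\in(0,1)$, there are classical-quantum channels $\N_1,\dots,\N_k,\M$, with input alphabet $[k]$ and output space $\mathbb C^2\otimes\mathbb C^2$, such that for $\R_0=\{\N_1,\dots,\N_k\}$, $\R_1=\{\M\}$, every $\st$ and every $r>0$,
\begin{align*}
g^{\st}\ge1-\ep,\qquad g_r^{\st}\ge1-\ep,\qquad\qquad c^{\gen}\le\frac1k+\ep,\qquad\dls_r^{\gen}\le\frac1k+\ep .
\end{align*}
\end{thm}
\begin{proof}
Let $0<\delta\le1/k$. For $j=0,\dots,k$, let $Q_j$ be the projection onto $(\cos j\delta,\sin j\delta)\in\mathbb C^2$, and let $\varrho_j:=(1-\delta^4)(I-Q_j)+\delta^4Q_j$. Then
\begin{align*}
\Tr Q_i\varrho_j=\delta^4+(1-2\delta^4)\sin^2((i-j)\delta),\qquad
D(\varrho_0\|\varrho_j)=(1-2\delta^4)\sin^2(j\delta)\log\frac{1-\delta^4}{\delta^4}.
\end{align*}
We fix $\delta$ so small that
\begin{align}\label{eq:delta}
\max_jD(\varrho_0\|\varrho_j)\le\ep,\qquad6k^2\delta^{2\ep/k}\le e^{-1}.
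\end{align}
Take $\X=[k]$, $\lambda=1$ and $\eta=0$ in \eqref{eq:pattern}. Write $\varrho\otimes W$ for the channel that applies $W$ and appends the state $\varrho$, and set
\begin{align*}
\N_j:=\varrho_j\otimes W_{e_j},\quad j\in[k],\qquad\qquad\M:=\varrho_0\otimes W_{(0,\dots,0)} .
\end{align*}
Thus the output bit is always $0$, except that $\N_j$ on input $j$ returns $1$ with probability $1-e^{-1}$.

\emph{The geometric bounds.} Let $\E\in\C(\R_1)$ and $\tilde\E\in\C(\R_0)$, and let $\mu$ satisfy \eqref{eq:weak} for $\tilde\E$. It suffices to find parallel strategies with $P_0(\E)=0$ and $P_1(\tilde\E)\le e^{-n(1-\ep)}$.

Suppose that $\mu_j\ge1-\ep$ for some $j$. Use the input $j$ throughout, and announce $\R_1$ exactly when all output bits are $0$. Then $P_0(\E)\le P_0(\M)=0$, and \eqref{eq:weak} gives $P_1(\tilde\E)\le e^{-n\mu_j}$.

Otherwise, there are $i\ne i'$ with $\mu_i,\mu_{i'}\ge\ep/k$. Let $B$ be the marginal of $\tilde\E(|1\rangle\langle1|)$ on the appended qubit. We have $\Tr Q_i\varrho_i=\delta^4$, and $\Tr Q_i\varrho_j\le k^2\delta^2$ for all $j\in[k]$. Hence \eqref{eq:weak} with $n=1$ gives
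\begin{align*}
\Tr Q_iB\le\delta^{4\mu_i}(k\delta)^{2(1-\mu_i)}\le k^2\delta^{2+2\ep/k},
\end{align*}
and the same holds for $i'$. Since $Q_i+Q_{i'}\ge(1-\cos\delta)I\ge(\delta^2/3)I$, \eqref{eq:delta} implies $\Tr B\le e^{-1}$. The strategy that uses the input $1$ throughout and always announces $\R_1$ has $P_0(\E)=0$ and $P_1(\tilde\E)=(\Tr B)^n\le e^{-n}$.

\emph{The true exponents.} Consider a general strategy, normalized as in Lemma \ref{lemma:process}. For $\vecc x\in[k]^n$, let $E_{b,\vecc x}$ be the diagonal block of $T_b$ that corresponds to the inputs $\vecc x$ and the output bits $(0,\dots,0)$. It is a PSD operator on the $n$ appended qubits. Applying \eqref{eq:process} to the channels $\sigma_l\otimes W_{(0,\dots,0)}$, with arbitrary states $\sigma_1,\dots,\sigma_n$, shows that $\sum_{b,\vecc x}E_{b,\vecc x}=I$.

Let $S_j$ be the sum of $E_{1,\vecc x}$ over those $\vecc x$ in which $j$ occurs at most $n/k$ times. Then $0\le S_j\le I$. Every $\vecc x$ contributes to some $S_j$, so
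\begin{align*}
\sum_j\Tr S_j\varrho_0^{\otimes n}\ge P_1(\M)=1-\beta_n,\qquad\text{while}\qquad
\alpha_n\ge P_1(\N_j)\ge e^{-n/k}\Tr S_j\varrho_j^{\otimes n}.
\end{align*}
If $\beta_n\le1/2$, then $\Tr S_j\varrho_0^{\otimes n}\ge1/(2k)$ for some $j$. The strong converse of the quantum Stein lemma \cite{ON} states that, for fixed $p>0$, every $0\le S\le I$ with $\Tr S\varrho_0^{\otimes n}\ge p$ satisfies $\Tr S\varrho_j^{\otimes n}\ge e^{-nD(\varrho_0\|\varrho_j)-o(n)}$, with $o(n)$ independent of $S$. Thus $\beta_n\le1/2$ implies $\alpha_n\ge e^{-n(1/k+\ep)-o(n)}$, which proves both upper bounds.
\end{proof}

Proposition \ref{prop:k} and Theorem \ref{thm:nc} give part (ii) of Theorem \ref{thm:main}.

\section{Conclusion}

For finite sets of classical channels, the geometric bound on the Chernoff exponent can be improved by a factor of at most $2$, however many channels the hypotheses contain. Improvements arbitrarily close to this factor occur for two different reasons. In Theorem \ref{thm:three}, the bound misses a constraint that all strategies obey. In Theorem \ref{thm:ico}, it is nearly exact for general strategies, so any substantially better converse for adaptive strategies has to use their causal order. For $k$ quantum channels against one, the largest possible loss is the factor $k$, the same as for the bound given by the worst pair.

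We have not determined $c^{\gen}$ for arbitrary finite classical hypotheses, and we have not studied the strong converse exponents. It also remains open whether $c^{\gen}/c^{\ad}$ is bounded by an absolute constant for finite sets of quantum channels. By Theorem \ref{thm:nc}, such a constant cannot be obtained by comparing both exponents with the geometric bound, as we did in the classical case.

\end{document}
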